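# A Sharp Threshold for Asymmetric Active Learning with the Perceptron

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Perceptron can be tilted toward a rare class by requesting labels more readily on one side of its decision boundary. We ask which fixed query rules make the unmodified Perceptron converge to the cost-optimal classifier on a noisy stream. For smooth distributions on the sphere whose optimal classifier is a halfspace, two features of the rule decide the answer. The areas under its positive and negative halves act as the misclassification costs. The distance $m$ between the centroids of the two halves governs stability: with the right areas, the Perceptron converges almost surely if $m<1$ and has linear regret if $m>1$. This threshold is independent of the dimension and the distribution. The usual rules $c_\pm/(c_\pm+|p|)$ fail for every choice of parameters. Below the threshold we obtain the exact asymptotics of the label count, the weighted mistakes and the F-score. They identify a unique best rule: with costs $\theta$ for a false positive and $1-\theta$ for a false negative, query exactly when the score lies in $[-(1-\theta),\theta]$. With a budget of $B$ labels, the averaged model attains the optimal excess risk $O_P(1/B)$.

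**Keywords:** Perceptron; Selective Sampling; Imbalanced Data; Phase Transition; F-score

## 1. INTRODUCTION

On an imbalanced stream the two kinds of mistakes have different costs, and labels are often too expensive to collect for every example. Zhang, Yang and Srinivasan [20] proposed to handle both problems through the query rule alone. They keep the Perceptron update, and they query an example of score $p$ with probability $c_+/(c_++|p|)$ if $p\ge0$ and $c_-/(c_-+|p|)$ otherwise. They bound the mistakes, weighted by $c_+$ and $c_-$, in terms of a hinge loss. They then motivate the rule by the fact that a suitable weighted error has the same optimizer as the F-score.

Under label noise a hinge-loss bound can exceed the optimal weighted error by an amount linear in the length of the stream. It therefore does not say whether the weighted error is minimized. This leaves a basic question: *can the choice of labels alone make the Perceptron converge to the cost-optimal classifier, and if so, which query rules do it?* The algorithm has no learning rate or projection, and the rule never changes, so any convergence has to come from growth of the weight vector.

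We give three results. First, we classify the fixed query rules, apart from one critical case, into those that converge on every distribution in our class and those that do not (Theorem 1). Second, for the convergent rules we replace the weighted mistake bound by an asymptotic equality, and we solve for the best rule (Theorem 2 and its corollaries). Third, we show that the averaged model uses its labels at the optimal rate (Theorem 3).

Section 2 reviews earlier work. Section 3 contains the results and their proofs. Section 4 applies them to familiar rules and discusses the assumptions, and Section 5 concludes. Three auxiliary lemmas are proved in the appendix.

## 2. RELATED WORK

The symmetric rule $c/(c+|p|)$ is due to Cesa-Bianchi, Gentile and Zaniboni [3]. Their bounds, like those of [20], hold for arbitrary sequences but compare with a hinge loss. Dasgupta, Kalai and Monteleoni [5] showed that the standard update is slow on noiseless data under any query strategy, and later label-efficient methods change the algorithm. Yan and Zhang [18] use a modified update and shrinking bands. Zhang and Li [19] use projected gradient steps in stages. Duan, Fu and Ning [6] solve a sequence of smoothed estimation problems with tuned bandwidths. For noise of the type considered here, [19] and [6] reach angular error $B^{-1/2}$ up to logarithms, with explicit dependence on the dimension. That exponent is therefore not new. What we add is that the unmodified Perceptron attains it, with averaging and no schedule.

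Guillory, Chastain and Bilmes [8] observed that selective queries turn an online update into gradient descent on a different loss. Liu and Li [11] develop this view and obtain finite-sample risk bounds when the induced loss is convex. The closest work is by Mussmann and Liang [12]. They show that uncertainty sampling with an even query function approaches stationary points of a *smoothed* zero-one loss, at a fixed smoothing scale and assuming bounded iterates. We use the same link between boundary queries and the gradient of the zero-one loss. In our setting the iterates must be unbounded for the smoothing to vanish. We determine when this happens, and we obtain global convergence for the unsmoothed, cost-sensitive risk.

Discounting distant mistakes is an old idea. It appears in window training [17] and in the thermal Perceptron [7], both of which anneal by an external schedule. Norm growth is known to act as a step-size schedule in scale-invariant models [1]. Cui, Mignacco and Mori [4] optimize time-varying query windows for the Adatron on noiseless Gaussian data, analytically for one step and numerically over a horizon. To our knowledge, the threshold, the exact regret and the optimal rule below are new. Our proofs also use Novikoff's two potentials [13], the averaging argument of Polyak and Juditsky [14], and the reduction of the F-score to weighted errors [15].

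## 3. THE PERCEPTRON UNDER A FIXED QUERY RULE

The examples $(x_t,y_t)$ are i.i.d., with $y_t\in\{1,-1\}$ and $x_t$ on the unit sphere of $\mathbb R^d$, $d\ge3$. Let $\sigma$ be surface measure, and write $\Pr(x\in A,\,y=\pm1)=\int_Af_\pm\,d\sigma$. Fix $\theta\in(0,1)$ and put
$$L(w)=(1-\theta)\Pr(y=1,\,w^\top x<0)+\theta\Pr(y=-1,\,w^\top x\ge0),\qquad h=(1-\theta)f_+-\theta f_- .$$

We call the distribution **regular** if $f_\pm$ are positive and $C^2$ and, for some unit vector $u$ and some $c_0>0$,
$$h(x)\,u^\top x\ \ge\ c_0\,(u^\top x)^2\qquad\text{for all }x. \tag{1}$$
Thus the Bayes classifier for these costs is the halfspace $u$, and $\Pr(y=1\mid x)$ crosses $\theta$ with nonzero slope. No symmetry or link function is assumed, and the positive class may be arbitrarily rare. We assume regularity everywhere except in Proposition 1. Let $\mathcal E(w)=L(w)-L(u)$, and let $\rho$ be the density of $u^\top x$ at $0$.

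A **query rule** is a measurable function $q:\mathbb R\to[0,1]$ that is bounded away from zero near $0$.

> **Algorithm 1** (Perceptron with query rule $q$). Start from $w_0=0$. In round $t$:
> 1. Compute $p_t=w_{t-1}^\top x_t$, and predict $1$ if and only if $p_t\ge0$.
> 2. Query $y_t$ with probability $q(p_t)$.
> 3. Let $I_t=1$ if $y_t$ was queried and $y_tp_t\le0$, and $I_t=0$ otherwise. Set $w_t=w_{t-1}+I_ty_tx_t$.

Let $B_T$ and $U_T$ count the queries and the updates in $T$ rounds. A run with budget $B$ is this run stopped at the round $T_B$ of the $B$-th query. The regret is
$$\mathrm{Reg}_T=(1-\theta)\,\mathrm{FN}_T+\theta\,\mathrm{FP}_T-TL(u),$$
where $\mathrm{FN}_T$ and $\mathrm{FP}_T$ count false negatives and false positives. There are two ways of counting in [20]. *Push* evaluation uses the predictions, while *push and query* evaluation also treats every queried example as predicted positive. Our theorems hold for both.

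Write $r_t=\|w_t\|$, $v_t=w_t/r_t$ and $z_t=\Pi v_t$, where $\Pi$ projects onto $u^\perp$. Almost surely $w_t=0$ only before the first update, and we set $v_t=-u$ there. We have
$$r_t^2-r_{t-1}^2=I_t(1-2|p_t|),\qquad r_T^2\le U_T,\qquad \sum_{t\le T}|r_t^2-r_{t-1}^2|\le 2U_T. \tag{2}$$
The last bound holds because the total decrease of $r_t^2$ cannot exceed its total increase.

In proofs, $c,C>0$ are constants depending on $q$ and the distribution. In almost sure statements the constants in $O(\cdot)$ may be random, and $\sim$ means that the ratio tends to $1$.

### 3.1 Query Rules and One-Step Estimates

If $\int|s|q(s)\,ds<\infty$, define the areas and centroids
$$a_\pm=\int_0^\infty q(\pm s)\,ds,\qquad m_\pm=\frac1{a_\pm}\int_0^\infty s\,q(\pm s)\,ds,\qquad a=a_++a_-,\qquad m=m_++m_- .$$
Otherwise set $m=\infty$. A rule with $m<\infty$ is **balanced** if $a_+=\theta a$ and $a_-=(1-\theta)a$.

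For a scalar, vector or matrix valued $C^2$ function $\phi$ on the sphere, let $S_\phi(v,\cdot)$ be the density of the image of $\phi\,d\sigma$ under $x\mapsto v^\top x$. Put $S_\phi(v)=S_\phi(v,0)$, which is the integral of $\phi$ over the equator orthogonal to $v$. For one round started from $w=rv$, a change of variables gives
$$\mathrm E\big[I\,\phi(x)\,\psi(|p|)\,\mathbb I(y=\mp1)\big]=\frac1r\int_0^\infty q(\pm s)\,\psi(s)\,S_{\phi f_\mp}(v,\pm s/r)\,ds. \tag{3}$$
We write $\Delta$ for the change in one step and $\nu(w)=\mathrm E[I]$ for the update probability.

**LEMMA 1.** *For every rule and every $w$, $\Pr(I=1,\,|p|\le\frac14)\ge c/(1+r)$. Suppose $m<\infty$. Then the laws of $|p|$ given $I=1$, over all $w$, are stochastically dominated by one integrable variable. Moreover, uniformly in $v$ as $r\to\infty$,*
$$r\,\nu(w)=\lambda(v)+O(1/r),\qquad r\,\mathrm E[q(p)]=aS_{f_++f_-}(v)+O(1/r),$$
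$$r\,\mathrm E[\Delta w]=\Gamma(v)+O(1/r),\qquad r\,\mathrm E[\Delta r^2]=\kappa(v)+o(1),$$
*where*
$$\lambda=a_+S_{f_-}+a_-S_{f_+},\quad \Gamma=a_-S_{xf_+}-a_+S_{xf_-},\quad \kappa=a_+(1-2m_+)S_{f_-}+a_-(1-2m_-)S_{f_+}.$$

Since $h$ vanishes on $u^\perp$, we have $S_{f_+}(\pm u)=\theta\rho$ and $S_{f_-}(\pm u)=(1-\theta)\rho$. Put $G=S_{xh}$. Every balanced rule then satisfies
$$\Gamma=aG,\qquad\lambda(\pm u)=2a\theta(1-\theta)\rho,\qquad\kappa(\pm u)=(1-m)\lambda(u). \tag{4}$$

**LEMMA 2.** *The gradient of $L$ on the sphere is $-G$, and this does not require (1). With $z=\Pi v$, we have $v^\top G(v)=0$ and $u^\top G(v)\ge c\|z\|^2$. There is a positive definite operator $H$ on $u^\perp$ such that, as $v\to u$,*
$$\Pi G(v)=-Hz+O(\|z\|^2),\qquad\mathcal E(v)=\tfrac12z^\top Hz+O(\|z\|^3).$$

**LEMMA 3.** *Let $X_1,X_2,\dots$ be adapted, and suppose the conditional law of each $|X_i|$ given the past is stochastically dominated by an integrable variable $\bar X$. Let $M_n=\sum_{i\le n}(X_i-\mathrm E_{i-1}X_i)$. For every $\epsilon>0$ there is $J$, depending only on $\epsilon$ and the law of $\bar X$, such that*
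$$\Pr\big(|M_n|\le\epsilon(n+J)\text{ for all }n\big)\ge1-\epsilon.$$
*In particular, $M_n=o(n)$ almost surely.*

We also use three standard facts [9, 16].

- **(M1)** A square-integrable martingale with predictable variation $\langle M\rangle$ satisfies $M_n=O(1+\langle M\rangle_n^{3/5})$ almost surely. Hence a count of adapted events is asymptotic to the sum of their conditional probabilities whenever either diverges.
- **(M2)** A martingale with bounded increments tends to $-\infty$ with probability zero.
- **(M3)** Let $X_n,\alpha_n,\beta_n\ge0$ be adapted, with $\mathrm E_nX_{n+1}\le X_n+\alpha_n-\beta_n$ and $\sum\alpha_n<\infty$ almost surely. Then almost surely $X_n$ converges and $\sum\beta_n<\infty$.

### 3.2 The Threshold

**THEOREM 1.** *On any regular distribution, the following hold almost surely.*

1. *If $q$ is balanced and $m<1$, then $v_t\to u$, $U_t\to\infty$ and $r_t^2\sim(1-m)U_t$.*
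2. *If $q$ is balanced and $m>1$, or if $m=\infty$, then $\liminf\mathrm{Reg}_T/T>0$.*
3. *If $m<\infty$, $q$ is not balanced, and $\mu:=\mathrm E[x\mid u^\top x=0]\ne0$, then $\liminf\mathrm{Reg}_T/T>0$.*

**Remark:** Near the optimum, a balanced rule updates equally often on false positives and false negatives. By (2), these change $r^2$ on average by $1-2m_+$ and $1-2m_-$, whose mean is $1-m$. If this is positive, the norm grows, and both the angular step and the queried band shrink like $1/r$. If it is negative, a good model loses norm until single updates can turn it away. Part 3 shows that balance is necessary for a rule to work on all regular distributions.

*Proof of part 1.* By Lemma 1 there are infinitely many updates. In this proof we index by updates: $W_n$ is the model after $n$ of them, and $r_n,v_n,z_n$ refer to $W_n$. This is a Markov chain whose step $\xi$ is a unit vector with $v^\top\xi=-|p|/r$. Put $D=aG/\lambda$ and $k=\kappa/\lambda$. Lemmas 1 and 2 and (4) give
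$$\mathrm E\xi=D(v)+O(1/r),\quad \mathrm E\Delta r^2=k(v)+o(1),\quad u^\top D(v)\ge c\|z\|^2,\quad k(\pm u)=1-m>0. \tag{5}$$

*Step 1: the norm grows.* The function $k$ may be negative away from $\pm u$, so we measure distance from a shifted origin. Let $V=\|W+Ku\|^2$. Then
$$\mathrm E\Delta V\ge k(v)+2cK\|z\|^2-o(1).$$
Since $k$ is continuous and positive where $z=0$, we can choose $K$, $V^*$ and $\delta\in(0,\frac12)$ such that $\mathrm E\Delta V\ge2\delta$ whenever $V\ge V^*$. Also $|\Delta V|\le1+2|p|+2K$, so Lemma 3 applies to the increments of $V$. Take $\epsilon=\delta$ and the corresponding $J$.

If the chain starts with $V\ge V^*+\delta J$, then on the event of Lemma 3 induction gives
$$V_n\ge V^*+\delta J+2\delta n-\delta(n+J)=V^*+\delta n\qquad\text{for all }n.$$
This event has probability at least $\frac12$.

The other starting states form a bounded set. An update with $|p|\le\frac14$ raises $r^2$ by at least $\frac12$. By Lemma 1, the chain therefore leaves that set within a fixed number of steps with probability bounded below. So the shift-invariant event $\{\liminf r_n^2/n\ge\delta\}$ has probability bounded below uniformly in the starting state. By Lévy's zero-one law it has probability one. Together with (2), this gives $r_n\asymp\sqrt n$.

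*Step 2: the direction converges to $u$ or $-u$.* Let $g=u^\top v$ and $\xi_\perp=\xi-(v^\top\xi)v$. Taylor's formula gives
$$\Delta v=\frac{\xi_\perp}{r}-\frac{(v^\top\xi)\,\xi_\perp+\frac12\|\xi_\perp\|^2v}{r^2}+O(r^{-3}).$$
Here $u^\top\xi_\perp=(u-gv)^\top\xi$ and $\|u-gv\|=\|z\|$. So $|u^\top\xi_\perp|\le\|z\|$, and (5) gives $\mathrm E\,u^\top\xi_\perp\ge c\|z\|^2-C\|z\|/r$. Also $\mathrm E\|\xi_\perp\|^2=1-O(1/r)$, because $\mathrm E|p|\le C$. Absorbing the terms $\|z\|/r^2$ by the AM–GM inequality, we obtain for large $r$
$$\mathrm E\Delta g\ge\frac{c\|z\|^2}{r}-\frac{g}{2r^2}-\frac C{r^3},\qquad \mathrm E(\Delta g)^2\le\frac{C\|z\|^2}{r^2}+\frac C{r^4}. \tag{6}$$
Since $\|z\|^2=1-g^2$, we have $1-g\ge\|z\|^2/2$ and $g(1-g)\le\|z\|^2$. Hence
$$\mathrm E\,\Delta\big[(1-g)^2\big]\le-\frac{c\|z\|^4}r+\frac{C\|z\|^2}{r^2}+\frac C{r^3}\le-\frac{c'\|z\|^4}r+\frac{C'}{r^3}.$$
After enlarging $C'$, the final bound holds for all $r>0$. By Step 1, $\sum r_n^{-3}<\infty$ and $\sum r_n^{-1}=\infty$. Fact (M3) shows that $g_n$ converges and $\sum\|z_n\|^4/r_n<\infty$. The limit is therefore $1$ or $-1$.

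*Step 3: the limit is $u$.* On the event $g_n\to-1$, (6) gives $\mathrm E_n\Delta g\ge1/(4r_n^2)\ge1/(4n)$ eventually. The compensator of the bounded process $g_n$ then tends to $+\infty$, so its martingale part tends to $-\infty$. By (M2) this event is null. Thus $v_n\to u$, and (5) with Lemma 3 gives $r_n^2/n\to1-m$. ∎

*Proof of parts 2 and 3.* We return to indexing by rounds. In each case we construct adapted variables $Y_t$ with nonnegative partial sums such that, with $r=r_{t-1}$ and $v=v_{t-1}$,
$$\mathrm E_{t-1}Y_t\le C,\qquad\mathrm E_{t-1}Y_t^2\le C(1+r),\qquad \mathrm E_{t-1}Y_t\le-c\ \text{ if } r\ge r_0\text{ and }\|v-u\|\le\delta, \tag{7}$$
for some $r_0,\delta>0$.

For part 2, let
$$\kappa_\tau(v)=\int_0^\tau\big[q(s)S_{f_-}(v)+q(-s)S_{f_+}(v)\big](1-2s)\,ds.$$
As $\tau\to\infty$, $\kappa_\tau(u)$ tends to $-\infty$ if $m=\infty$, and to $(1-m)\lambda(u)<0$ otherwise. Fix $\tau\ge\frac12$ with $\kappa_\tau(u)<0$, and put
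$$X_t=I_t(1-2|p_t|)\,\mathbb I(|p_t|\le\tau),\qquad Y_t=(r_{t-1}^2+X_t)^{3/2}-r_{t-1}^3.$$
By (2), $X_t\ge r_t^2-r_{t-1}^2$. So $Y_t\ge r_t^3-r_{t-1}^3$, and the partial sums are nonnegative. Moreover $Y_t=\frac32rX_t+O(1)\,\mathbb I(|p_t|\le\tau)$, and $|p_t|\le\tau$ has conditional probability at most $C/(1+r)$. By (3), $\mathrm E_{t-1}Y_t=\frac32\kappa_\tau(v)+O(1/r)$. This gives (7).

For part 3, $\Gamma(u)=(\theta a_--(1-\theta)a_+)\rho\mu\ne0$. Let $e=-\Gamma(u)/\|\Gamma(u)\|$ and
$$Y_t=r_{t-1}\,e^\top(w_t-w_{t-1})+3I_t.$$
Summation by parts and (2) give
$$\Big|\sum_{t\le T}r_{t-1}e^\top(w_t-w_{t-1})\Big|\le r_T^2+\sum_{t\le T}r_t|r_t-r_{t-1}|\le3U_T,$$
so the partial sums are nonnegative. Lemma 1 gives $\mathrm E_{t-1}Y_t=e^\top\Gamma(v)+O(1/r)$ and $\nu\le C/(1+r)$, and (7) follows.

Call a state *small* if $r<r_0$ and *far* if $\|v-u\|>\delta$. Let $n_s$ and $n_f$ count such states among $w_0,\dots,w_{T-1}$. Since $r_t\le\sqrt t$, (M1) shows that the martingale part of $\sum Y_t$ is $o(T)$. By (7),
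$$0\le-cT+(C+c)(n_s+n_f)+o(T).$$

From a small state, an update occurs with probability at least some $\nu_0>0$. If the updated state is not far, then $\|\Pi(w+yx)\|\le\delta(r_0+1)$. This confines $x$ to two slabs of total probability at most $C\delta(r_0+1)$. Decrease $\delta$, which preserves (7), until this is at most $\nu_0/2$. Then (M1) gives $n_f\ge\nu_0n_s/2-o(T)$, and so $\liminf n_f/T>0$.

The conditional expected regret of a round is the integral of $|h|$ against the probability of disagreeing with $u$, so it is nonnegative. From a far state, both evaluations count all of $\{v^\top x\ge0>u^\top x\}$ as positive, and this costs at least a positive constant. A last use of (M1) completes the proof. ∎

### 3.3 Weighted Mistakes and the Optimal Rule

**THEOREM 2.** *If $q$ is balanced and $m<1$, then almost surely*
$$U_T\sim\frac{\big(3a\theta(1-\theta)\rho\,T\big)^{2/3}}{(1-m)^{1/3}},\qquad B_T\sim\frac{U_T}{2\theta(1-\theta)},\qquad\mathrm{Reg}_T\sim\frac{U_T}{4a}.$$

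**Remark:** The comparator here is the Bayes classifier, rather than a hinge loss as in [3, 20]. The distribution enters only through $\rho$. The regret incurred while a budget $B$ is spent is asymptotic to $B/(8a\theta(1-\theta))$, which does not depend on the distribution at all.

*Proof.* Let $A_T=\sum_{t<T}\nu(w_t)$. By (M1), $U_T\sim A_T$. Theorem 1 and Lemma 1 give $A_{T+1}-A_T\sim\lambda(u)/\sqrt{(1-m)A_T}$, so
$$A_{T+1}^{3/2}-A_T^{3/2}\to\frac{3\lambda(u)}{2\sqrt{1-m}}.$$
With (4), this proves the formula for $U_T$. It also gives
$$r_t^3\sim bt,\qquad b=\tfrac32(1-m)\lambda(u). \tag{8}$$
The ratio of the query probability to the update probability tends to $a\rho/\lambda(u)=1/(2\theta(1-\theta))$. By (M1), this proves the formula for $B_T$.

For the regret we follow the components of $w$ along and across $u$. On an update, $|u^\top\Delta w|\le\|z\|+|p|/r$, and $|p|/r\le1$. Lemmas 1 and 2 therefore give
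$$\mathrm E\,u^\top\Delta w\ge\frac{c\|z\|^2}r-\frac C{r^2},\qquad\mathrm E(u^\top\Delta w)^2\le C\Big(\frac{\|z\|^2}r+\frac1{r^2}\Big). \tag{9}$$
Let $\Xi_T=\sum_{t<T}\|z_t\|^2/r_t$, omitting here and below the finitely many terms with $r_t=0$. By (8), both $u^\top w_T$ and $\sum_{t<T}r_t^{-2}$ are $O(T^{1/3})$. Summing (9) and using (M1) yields $c\,\Xi_T\le O(T^{1/3})+o(\Xi_T+T^{1/3})$. Hence
$$\Xi_T=O(T^{1/3}),\qquad\sum_{t<T}r_t\|z_t\|^2=O(T). \tag{10}$$

Across $u$ we have the identity
$$\Delta\|\Pi w\|^2=2r\,z^\top\Delta w+I-(u^\top\Delta w)^2.$$
By Lemma 1 and (9), its conditional mean is $2a\,z^\top G(v)+\nu(w)+O(\|z\|/r+r^{-2})$. Since $v_t\to u$, Lemma 2 turns this into
$$-(4a+o(1))\,\mathcal E(w_t)+(1+o(1))\,\nu(w_t).$$
Its conditional second moment is $O(r\|z\|^2+1/r)$, which sums to $O(T)$ by (10). So the martingale part is $O(T^{3/5})$. Finally, $\|\Pi w_T\|^2=r_T^2\|z_T\|^2=o(T^{2/3})$. Summing the identity therefore gives
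$$\sum_{t<T}\mathcal E(w_t)\sim\frac{U_T}{4a}.$$

Under push evaluation, $\mathrm{Reg}_T$ differs from this sum by a martingale with bounded increments, which is $O(T^{3/5})$. Under push and query evaluation, a round has the additional expected cost
$$-\frac1r\int_0^\infty q(-s)\,S_h(v,-s/r)\,ds.$$
This is $o(1/r)$ because $S_h(u)=0$, and it contributes $o(T^{2/3})$ in total. ∎

**COROLLARY 1.** *Among balanced rules with $m<1$, the limit of $\mathrm{Reg}_T/T^{2/3}$ is minimized, on every regular distribution, by*
$$q^*(p)=\mathbb I\big(-(1-\theta)\le p\le\theta\big).$$
*The minimizer is unique up to null sets, and the minimum is $\frac14\,18^{1/3}\big(\theta(1-\theta)\rho\big)^{2/3}$.*

*Proof.* By Theorem 2 the limit is
$$\frac14\left(\frac{9\theta^2(1-\theta)^2\rho^2}{a(1-m)}\right)^{1/3}.$$
Since $0\le q\le1$, we have $m_\pm\ge a_\pm/2$, with equality in both only for the indicator of $[-a_-,a_+]$. Thus $a(1-m)\le a(1-a/2)\le\frac12$, and equality forces this indicator with $a=1$. ∎

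We now turn to the F-score. Let $P_1=\Pr(y=1)$, let $F_*$ be the supremum of the population F-score over all classifiers, and let $F_T$ be the F-score of the first $T$ rounds.

**COROLLARY 2.** *Suppose the distribution is regular for $\theta=F_*/2$. In cases 2 and 3 of Theorem 1, $\limsup F_T<F_*$ almost surely. In case 1, almost surely,*
$$F_*-F_T\sim\frac{2\,\mathrm{Reg}_T/T}{P_1+\Pr(u^\top x\ge0)}=\Theta(T^{-1/3}).$$

*Proof.* A classifier with false negative probability $e_1$ and false positive probability $e_2$ has $F=2(P_1-e_1)/(2P_1-e_1+e_2)$. As in [15], this rearranges to
$$(F_*-F)(2P_1-e_1+e_2)=2\big[(1-\theta)e_1+\theta e_2-(1-F_*)P_1\big].$$
Taking the infimum over classifiers gives $L(u)=(1-F_*)P_1$. Now apply the same identity to the empirical frequencies. By (M1), the right side becomes $2\,\mathrm{Reg}_T/T+O(T^{-2/5})$. The second factor on the left is the fraction of positives plus the fraction counted as predicted positive. It is at most $2$, and in case 1 it tends to $P_1+\Pr(u^\top x\ge0)$. ∎

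### 3.4 The Averaged Model

When the budget runs out, Option II of [20] continues with the average $\bar w_{T_B}$, where $\bar w_T=\frac1T\sum_{t<T}w_t$. Put $\bar z_T=\Pi\bar w_T/\|\bar w_T\|$.

**THEOREM 3.** *If $q$ is balanced and $m<1$, then $T_B=\Theta(B^{3/2})$ almost surely and $\mathcal E(\bar w_{T_B})=O_P(1/B)$. If in addition $f_\pm$ depend only on $u^\top x$, and $\beta$ is the derivative of $\Pr(y=1\mid u^\top x=s)$ at $s=0$, then*
$$\sqrt B\,\bar z_{T_B}\ \Rightarrow\ \mathcal N\Big(0,\ \frac83\cdot\frac{(d-1)\,\theta(1-\theta)}{\beta^2}\,\Pi\Big).$$

**Remark:** The order $1/B$ is optimal for every active learner of halfspaces, by the standard two-point argument (compare [2]). Take $x$ uniform and $\Pr(y=1\mid x)=\theta+\beta u^\top x$ with $\beta$ small. Two normals at distance $\epsilon/\sqrt B$ give transcripts at Kullback–Leibler divergence $O(\epsilon^2)$, while every halfspace has excess risk $\Omega(\epsilon^2/B)$ for one of them.

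The limiting covariance does not depend on $q$. It is $8/3$ times the inverse Fisher information of a label drawn uniformly from the true boundary when the link is known.

*Proof.* By Theorem 2, $T_B/B^{3/2}$ converges almost surely to a positive constant. Let $\zeta_t=\Pi w_t=r_tz_t$ and $\Delta\zeta_t=\zeta_{t+1}-\zeta_t$. Define
$$\eta_t=r_t^2\,\mathrm E_t\Delta\zeta_t+aH\zeta_t,\qquad N_T=\sum_{t<T}r_t^2(\Delta\zeta_t-\mathrm E_t\Delta\zeta_t).$$
Then
$$aH\sum_{t<T}\zeta_t=N_T+\sum_{t<T}\eta_t-\sum_{t<T}r_t^2\Delta\zeta_t. \tag{11}$$
By summation by parts and (2), the last sum has norm at most $3U_T\max_{t\le T}\|\zeta_t\|=o(T)$. By Lemmas 1 and 2, $\eta_t=O(r_t\|z_t\|^2+1)$, so (10) gives $\sum_{t<T}\eta_t=O(T)$.

By (3), the increments of the martingale $N$ have conditional covariance $r_t^3(\Sigma+o(1))$, where $\Sigma=\lambda(u)\,\mathrm E[xx^\top\mid u^\top x=0]$. By (8), $\langle N\rangle_T/T^2\to b\Sigma/2$. The increments up to time $T$ are bounded by the predictable quantities $2r_t^2=O(T^{2/3})$, so the conditional Lindeberg condition holds at scale $T$.

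These are the hypotheses of the martingale functional central limit theorem [10, Ch. VIII]. It shows that $s\mapsto N_{\lfloor sT\rfloor}/T$ converges in law to a continuous Gaussian martingale with covariance $bs^2\Sigma/2$. Since $T_B/B^{3/2}$ has a constant limit,
$$N_{T_B}/T_B\Rightarrow\mathcal N(0,b\Sigma/2).$$
Also $\|\sum_{t<T}w_t\|\sim u^\top\sum_{t<T}w_t\sim\frac34b^{1/3}T^{4/3}$. Hence (11) gives $\bar z_{T_B}=O_P(T_B^{-1/3})=O_P(B^{-1/2})$, and Lemma 2 gives the risk bound.

In the symmetric case, both parts of $\eta_t$ are smaller. First, $\Pi G$ is $C^2$ and odd in $z$, so $\Pi G=-Hz+o(\|z\|^2)$. Second, $\Pi S_{xf_\pm}(u,s)=0$ for all $s$, and $\partial_sS_{xf_\pm}$ is continuous near $(u,0)$. So for fixed $s$,
$$r\,\Pi\big[S_{xf_\pm}(v,s/r)-S_{xf_\pm}(v)\big]\to0\qquad\text{as }r\to\infty,\ v\to u,$$
and this expression is bounded by $C|s|$. Dominated convergence in (3) gives $\eta_t=o(r_t\|z_t\|^2+1)$, and so $\sum_{t<T}\eta_t=o(T)$. Only $N_T$ matters in (11).

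By symmetry, $\Sigma=\lambda(u)\Pi/(d-1)$. On the equator orthogonal to $v$ we have $u^\top x=-z^\top x+O(\|z\|^2)$, so linearizing $h$ gives $H=\rho\beta\,\Pi/(d-1)$. Theorem 2 and (8) give $B\sim\frac32a\rho\,b^{-1/3}T_B^{2/3}$. The limiting covariance is therefore
$$\frac{3a\rho}{2b^{1/3}}\cdot\frac{16}{9b^{2/3}}\cdot\frac{(d-1)^2}{a^2\rho^2\beta^2}\cdot\frac{b\,\lambda(u)}{2(d-1)}\,\Pi=\frac{8(d-1)\theta(1-\theta)}{3\beta^2}\,\Pi.\qquad∎$$

## 4. EXAMPLES AND DISCUSSION

### 4.1 Familiar Rules

Table 1 applies Theorem 1 to the five query models of [20] and to two others. Here $c$ and $c_\pm$ are the parameters of the rules.

**Table 1: Behavior of the running model on regular distributions**

| Rule | $q(p)$ | Balanced for | $m$ | Outcome |
|---|---|---|---|---|
| $Q_F$, $Q_R$ | constant | – | $\infty$ | linear regret |
| $Q_S$, $Q_A$ | $c_\pm/(c_\pm+\lvert p\rvert)$ | – | $\infty$ | linear regret |
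| $Q_D$ | $\mathbb I(\lvert p\rvert\le c)$ | $\theta=\frac12$ | $c$ | threshold at $c=1$ |
| Exponential | $e^{-\lvert p\rvert/c_\pm}$ | $\theta=\frac{c_+}{c_++c_-}$ | $c_++c_-$ | threshold at $c_++c_-=1$ |
| Window | $\mathbb I(-c_-\le p\le c_+)$ | $\theta=\frac{c_+}{c_++c_-}$ | $\frac{c_++c_-}2$ | threshold at width 2, best at width 1 |

For the F-score, $\theta=F_*/2\le\frac12$, so the best window extends further on the negative side. This supports the recommendation in [20] to take $c_->c_+$. What prevents $Q_A$ from converging is its heavy tail.

Predicting with $\mathrm{sign}(p_t-\gamma)$ while keeping the same update does not remove the linear regret under push evaluation. The predicted positive region is then a cap centered at $v_{t-1}$. By compactness, caps with a far center have excess risk bounded below.

### 4.2 Discussion of the Assumptions

If the Bayes classifier is not a halfspace, the algorithm still seeks stationary points of the true weighted error. The next result covers $q^*$ for every $\theta$.

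**PROPOSITION 1.** *Assume only that $f_\pm$ are positive and $C^2$. If $q$ is balanced and $m_+,m_-<\frac12$, then $\frac1T\sum_{t<T}\|\nabla L(v_t)\|^2=O(T^{-1/3})$ almost surely.*

*Proof.* Now $\kappa>0$ everywhere, so Step 1 of Theorem 1 applies with $K=0$ and gives $r_t^2\asymp U_t$. The argument for (8) then gives $r_t\asymp t^{1/3}$. The nonnegative function $\Phi(w)=rL(v)$ has gradient $L(v)v-G(v)$ and Hessian $O(1/r)$. Thus
$$\Delta\Phi=-G(v)^\top\Delta w+O\big(I(1+|p|)/r\big).$$
This has conditional mean $-a\|G\|^2/r+O(r^{-2})$ and second moment $O(\|G\|^2/r+r^{-2})$. As in (10), (M1) gives $\sum_{t<T}\|G(v_t)\|^2/r_t=O(T^{1/3})$. Multiplying by $\max_{t<T}r_t=O(T^{1/3})$ finishes the proof. ∎

If the features have norm $R$, rescaling moves the threshold to $m=R^2$ and multiplies the optimal window by $R^2$.

The results are asymptotic for a fixed distribution, so they do not conflict with the small-budget experiments of [20]. They rely on noise at the boundary, and they do not cover separable data or an appended bias coordinate. The negative results concern the running model, not its average. Corollary 1 is an optimum over query rules for the Perceptron, not over all algorithms. Corollary 2 takes $\theta=F_*/2$ as given, and in practice it must be tuned.

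## 5. CONCLUSIONS

The choice of labels alone can make the plain Perceptron a consistent cost-sensitive learner on regular distributions. The areas of the query rule set the costs, and the distance between its centroids decides convergence. The best rule is a deterministic window of width one, and averaging gives the optimal label rate. We have not settled the critical case $m=1$, where the leading drift of the squared norm vanishes at the optimum.

## 6. REFERENCES

[1] S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. In *ICLR*, 2019.

[2] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5), 2008.

[3] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7, 2006.

[4] H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

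[5] S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. *JMLR*, 10, 2009.

[6] J. Duan, L. Fu, and Y. Ning. Active subsampling for measurement-constrained M-estimation of individualized thresholds with high-dimensional data. arXiv:2411.13763.

[7] M. Frean. A "thermal" perceptron learning rule. *Neural Computation*, 4(6), 1992.

[8] A. Guillory, E. Chastain, and J. Bilmes. Active learning as non-convex optimization. In *AISTATS*, 2009.

[9] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[10] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[11] S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.

[12] S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *NeurIPS*, 2018.

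[13] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[14] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4), 1992.

[15] S. Puthiya Parambath, N. Usunier, and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. In *NIPS*, 2014.

[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[17] G. N. Wassel and J. Sklansky. Training a one-dimensional classifier to minimize the probability of error. *IEEE Transactions on Systems, Man, and Cybernetics*, 2(4), 1972.

[18] S. Yan and C. Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. In *NIPS*, 2017.

[19] C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In *COLT*, 2021.

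[20] X. Zhang, T. Yang, and P. Srinivasan. Online asymmetric active learning with imbalanced data. In *KDD*, 2016.

## APPENDIX

### A. PROOF OF LEMMA 1

For $|s|<1$,
$$S_\phi(v,s)=(1-s^2)^{(d-3)/2}\int_{\|\omega\|=1,\ \omega\perp v}\phi\big(sv+\sqrt{1-s^2}\,\omega\big)\,d\omega,$$
and $S_\phi(v,s)=0$ otherwise. Choosing an orthonormal basis of $v^\perp$ that is locally smooth in $v$ shows that $S_\phi$ is jointly $C^2$ on $|s|<1$. It is bounded because $d\ge3$. Hence
$$\|S_\phi(v,s)-S_\phi(v)\|\le C\min(1,|s|)\qquad\text{for all }v,s. \tag{12}$$

Choose $s_0\le\frac14$ such that $q$ is bounded below on $[-s_0,s_0]$. The set $\{|w^\top x|\le s_0\}$ has measure at least $c/(1+r)$, and $f_\pm$ are bounded below. This proves the first claim.

For $r\ge1$, the first claim and (3) give
$$\Pr(|p|>s\mid I=1)\le C\int_{|s'|>s}q(s')\,ds',$$
which is integrable in $s$ when $m<\infty$. For $r<1$ we have $|p|<1$. This proves the domination.

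The four expansions follow by inserting (12) into (3), and into the same change of variables for $\mathrm E[q(p)]$. In the first three, the error is at most $Cr^{-1}\int|s|q(s)\,ds$. In the last, where $\psi(s)=1-2s$, it is at most $C\int q(s)(1+2|s|)\min(1,|s|/r)\,ds$. This tends to zero by dominated convergence. ∎

### B. PROOF OF LEMMA 2

We have $L(v)=(1-\theta)P_1-\int h(x)\,\mathbb I(v^\top x\ge0)\,d\sigma$. Replace the indicator by $\Psi(v^\top x/\epsilon)$, where $\Psi$ is a smooth step with compactly supported derivative. As $\epsilon\to0$, the resulting functions converge uniformly to $L$. Their gradients are
$$-\int\epsilon^{-1}\Psi'(s/\epsilon)\,S_{xh}(v,s)\,ds,$$
and by (12) these converge uniformly to $-G(v)$. The vector $G(v)$ is an integral of vectors orthogonal to $v$. So $v^\top G(v)=0$, $\nabla L=-G$, and $L$ is $C^3$.

By (1), $u^\top G(v)$ is at least $c_0$ times the integral of $(u^\top x)^2$ over the equator orthogonal to $v$. That integral is a positive constant times $1-(u^\top v)^2=\|z\|^2$.

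Use $z$ as a coordinate near $u$, and let $H$ be the Hessian of $L$ at $z=0$. Since $G(u)=0$, the gradient in this coordinate is $-\Pi G(v)+O(\|z\|^2)$. Taylor's theorem gives both expansions. Finally, $v^\top G=0$ implies $-z^\top G=(u^\top v)(u^\top G)\ge c\|z\|^2$ near $u$, so $H$ is positive definite. ∎

### C. PROOF OF LEMMA 3

We use Kolmogorov's truncation. Let $X_i'=X_i\,\mathbb I(|X_i|\le i+J)$, and consider the martingale $N_n=\sum_{i\le n}(X_i'-\mathrm E_{i-1}X_i')/(i+J)$. Domination gives
$$\Pr(X_i'\ne X_i\text{ for some }i)\le\sum_{j>J}\Pr(\bar X>j),\qquad|\mathrm E_{i-1}(X_i-X_i')|\le\mathrm E\big[\bar X\,\mathbb I(\bar X>J)\big],$$
$$\sup_n\mathrm EN_n^2\le\sum_{j>J}j^{-2}\,\mathrm E\big[\min(\bar X,j)^2\big].$$
Since $\mathrm E\bar X<\infty$, all three bounds tend to zero as $J\to\infty$. Summation by parts gives
$$\Big|\sum_{i\le n}(X_i'-\mathrm E_{i-1}X_i')\Big|\le2(n+J)\sup_i|N_i|.$$
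For large $J$, Doob's inequality makes $\sup_i|N_i|\le\epsilon/4$ with probability at least $1-\epsilon/2$, and the first two bounds are at most $\epsilon/2$. This proves the inequality. Letting $\epsilon\to0$ gives $M_n=o(n)$ almost surely. ∎
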